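# A Short Proof of Koch's Scaling Limit for the Glauber Dynamics of Neural Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch proved that, in networks of $N$ neurons whose connection matrices have $d$ distinct rows, the mean field fluctuations at a nondegenerate local minimum of the free energy follow an Ornstein–Uhlenbeck process, in the $L^1$ sense, for $o(N^{3/2})$ steps of the Glauber dynamics. We give a short proof based on detailed balance: a Gibbs distribution in a weak external field keeps its form under the dynamics, while the field decays. The error in one step is essentially proportional to the field, so the errors are summable. With no additional work, this proves the theorem for $e^{cN}$ steps.

## 1. Introduction and Results

The setting is that of Koch [1]. Fix $\beta>0$, and let $\omega$ be the probability distribution on $\{1,-1\}^N$ proportional to $e^{-\beta H_N}$, where

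$$H_N(S)\equiv-\frac12\sum_{i,j=1}^N J_{Nij}S_iS_j\,.\tag{1.1}$$

One step of the Glauber dynamics picks a site $i$ uniformly at random and resamples $S_i$ from $\omega$, conditioned on the other spins. Thus, if $S$ and $S'$ differ at exactly one site, the step leads from $S$ to $S'$ with probability

$$W_N(S',S)=\frac1N\cdot\frac{\omega(S')}{\omega(S)+\omega(S')}\,.\tag{1.2}$$

**Assumption (A1).** *The matrices $J_N$ are symmetric, and the number of different rows of $J_N$ is bounded by an integer $d$ independent of $N$.*

The standard example is the Hopfield model [2] with $p$ patterns, where $d=2^p$. As in [3], divide the sites into non-empty blocks $\mathcal B_{N,1},\dots,\mathcal B_{N,d}$, so that sites in the same block have equal rows. Let $y_k$ be the average of the spins in $\mathcal B_{N,k}$. With $\ell^{(N)}_k\equiv|\mathcal B_{N,k}|/N$, there is a symmetric $d\times d$ matrix $P^{(N)}$ such that

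$$J_{Nij}=\frac{P^{(N)}_{km}}{N\ell^{(N)}_k\ell^{(N)}_m}\quad(i\in\mathcal B_{N,k},\ j\in\mathcal B_{N,m})\,,\qquad H_N(S)=-\frac N2\langle y,P^{(N)}y\rangle\,.\tag{1.3}$$

**Assumption (A2).** *As $N\to\infty$, we have $P^{(N)}\to P^{(\infty)}$, and $\ell^{(N)}_k\to\ell^{(\infty)}_k>0$ for each $k$.*

No rate of convergence is assumed. For $N\le\infty$, the free energy density is

$$h^{(N)}(y)\equiv-\frac12\langle y,P^{(N)}y\rangle+\frac1\beta\sum_{k=1}^d\ell^{(N)}_k\int_0^{y_k}\tanh^{-1}(t)\,dt-\frac{\ln2}{\beta}\,.\tag{1.4}$$

**Assumption (A3).** *The function $h^{(\infty)}$ has a local minimum at some $y^{(\infty)}\in(-1,1)^d$, and the matrix $A\equiv\beta D^2h^{(\infty)}(y^{(\infty)})$ is positive definite.*

For large $N$, the implicit function theorem provides local minima $y^{(N)}$ of $h^{(N)}$ with $y^{(N)}\to y^{(\infty)}$. Put

$$Q^{(N)}_{km}\equiv\frac{1-(y^{(N)}_k)^2}{\ell^{(N)}_k}\,\delta_{km}\,,\qquad B^{(N)}\equiv \mathrm I-\beta Q^{(N)}P^{(N)}\,,\tag{1.5}$$

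and denote the limits of these matrices by $Q$ and $B$. By (1.4) we have $A=Q^{-1}-\beta P^{(\infty)}$, and hence $B=QA$.

The fluctuation variable

$$z\equiv\sqrt N\,\big(y-y^{(N)}\big)\tag{1.6}$$

ranges over a finite rectangular grid $\mathcal Z_N$, whose spacing in direction $k$ is $2/(\sqrt N\ell^{(N)}_k)$. Since the dynamics is invariant under permutations within the blocks, $z$ is itself a Markov chain [4]. We write $\overline W_N(z',z)$ for its probability of moving from $z$ to $z'$, so that the matrix $\overline W_N$ acts on distributions.

The cell of $z\in\mathcal Z_N$ is the box centered at $z$ whose side lengths are the grid spacings. Let $v_N$ be its volume, and let $(\Pi_Nf)(z)$ be the average over this cell of a function $f\in L^1(\mathbb R^d)$. For functions on $\mathcal Z_N$ we use the norm

$$\|g\|_N\equiv v_N\sum_{z\in\mathcal Z_N}|g(z)|\,.\tag{1.7}$$

(In [1], the map $\Pi_N$ is called $J_N$, and the norm carries an immaterial factor $4^{-d}$.) The limiting evolution is the Ornstein–Uhlenbeck semigroup

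$$(T_tf)(x)\equiv\int\phi\big(t,x-e^{-tB}u\big)f(u)\,d^du\,,\qquad t>0\,,\tag{1.8}$$

where $\phi(t,\cdot)$ is the centered Gaussian probability density with covariance $C(t)\equiv(\mathrm I-e^{-2tB})A^{-1}$.

**Theorem 1.1.** *Under (A1)–(A3) there is a constant $c>0$ such that, for every $f\in L^1(\mathbb R^d)$,*

$$\max_{1\le n\le e^{cN}}\big\|(\overline W_N)^n\,\Pi_Nf-\Pi_NT_{n/N}f\big\|_N\longrightarrow0\qquad\text{as }N\to\infty\,.\tag{1.9}$$

This contains Theorem 1.1 of [1], which asserts the same convergence along sequences $n=o(N^{3/2})$.

Our proof uses only the translates of a single Gaussian. Let $\Omega$ be the centered Gaussian probability density with covariance $A^{-1}$. For $a\in\mathbb R^d$ write

$$\Omega_a(x)\equiv\Omega(x-a)=\Omega(x)\,G_a(x)\,,\qquad G_a(x)\equiv\exp\big\langle Aa,\,x-\tfrac12a\big\rangle\,.\tag{1.10}$$

The following facts are classical; (b) is a case of Wiener's theorem on translates [5].

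**Proposition 1.2.**

(a) *$T_t\Omega_a=\Omega_{e^{-tB}a}$ for all $t>0$ and $a\in\mathbb R^d$.*

(b) *The functions $\Omega_a$ span a dense subspace of $L^1(\mathbb R^d)$.*

On the grid we represent $\Omega_a$ by $\mu_NG_a$, where $\mu_N$ is the exact Gibbs distribution, restricted to a neighborhood of the minimum. The factor $G_a$ amounts to an external field of order $|a|N^{-1/2}$. By detailed balance, the dynamics acts on this factor alone, apart from an exponentially small boundary term. To see how it acts, we only need the first two moments of one jump. The details, and a proof of Proposition 1.2, are in Section 2.

**Remarks.**

1) From [1] we keep the outer scheme: a one-step estimate on a family of test functions, a telescoping sum, and a density argument. The test functions in [1] are Gaussians with time-dependent covariance. They are handled by expanding $\overline W_N$ as a finite difference operator, comparing it with an auxiliary $N$-dependent diffusion, and interpolating between that diffusion and the limiting one. The density step there rests on a harmonic oscillator analysis of the semigroup. None of these steps is needed here; we use Stirling's formula and detailed balance instead. The one-step bound in [1] is $\mathcal O(N^{-3/2})$ at all times, which causes the restriction on $n$. The main term in ours decays with the field, so that an accuracy of $o(1/N)$ suffices.

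2) Comparing a law with a Gibbs state in a time-dependent field is the idea behind Yau's relative entropy method [6], although we use no entropy. That ergodicity of the limit can make a diffusion approximation uniform in time is also an old principle; see Norman [7].

3) Exponential time scales are familiar for density dependent jump processes near a stable equilibrium. Quasi-equilibrium and its normal approximation in total variation are treated in [8–10], and a pathwise Gaussian approximation in [11]. For mean field Glauber dynamics, mixing times are obtained in [12], and the Curie–Weiss limit profile is derived from an Ornstein–Uhlenbeck approximation in [13]. We use none of these results.

## 2. Proofs

We first record three simple facts. The maps $\overline W_N$, $\Pi_N$ and $T_t$ have norm at most one with respect to $\|\cdot\|_N$ and $\|\cdot\|_{L^1}$. Next, $A^{1/2}BA^{-1/2}=A^{1/2}QA^{1/2}$ is positive definite. It follows that $C(t)$ is positive definite, and that for some $K,b>0$,

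$$|e^{-tB}a|\le Ke^{-bt}|a|\,,\qquad t\ge0\,,\quad a\in\mathbb R^d.\tag{2.1}$$

Finally, let $\overline\omega$ be the law of $z$ under $\omega$. By (1.2), $W_N(S',S)\omega(S)$ is symmetric in $S$ and $S'$. Summing over the configurations that correspond to $z$ and $z'$ gives the detailed balance relation

$$\overline W_N(z',z)\,\overline\omega(z)=\overline W_N(z,z')\,\overline\omega(z')\,.\tag{2.2}$$

Throughout this section $N$ is large, $y$ and $z$ are related by (1.6), and $a$ lies in a ball $|a|\le R$ of arbitrary fixed radius. The constants in $\mathcal O(\cdot)$ may depend on $R$, but not on $N$, $n$, $z$ or $a$.

**Lemma 2.1.** *There are constants $r,\kappa>0$ and normalizing factors $\gamma_N>0$, all independent of $R$, such that the functions*

$$\mu_N(z)\equiv\gamma_N\,\overline\omega(z)\,\mathbf 1\{|z|\le r\sqrt N\}$$

*satisfy*

$$\mu_N(z)=\mathcal O\big(e^{-\kappa|z|^2}\big)\,,\qquad \varepsilon_N\equiv\sup_{|a|\le R}\big\|\mu_NG_a-\Pi_N\Omega_a\big\|_N\longrightarrow0\,.\tag{2.3}$$

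**Proof.** By (A2), $D^2h^{(N)}\to D^2h^{(\infty)}$ locally uniformly on $(-1,1)^d$. By (A3) we can therefore choose $r,\kappa>0$ such that the balls $|y-y^{(N)}|\le r$ lie in a fixed compact subset of $(-1,1)^d$, and $\beta D^2h^{(N)}\ge2\kappa\mathrm I$ on these balls.

The number of configurations with block averages $y$ is a product of $d$ binomial coefficients. Stirling's formula gives, locally uniformly in $s\in(-1,1)$,

$$\binom{m}{m(1+s)/2}=\big(1+\mathcal O(1/m)\big)\sqrt{\frac{2}{\pi m(1-s^2)}}\;2^m\exp\Big(-m\int_0^s\tanh^{-1}(t)\,dt\Big).$$

Hence, for $|z|\le r\sqrt N$, the weight $\overline\omega(z)$ is a $z$-independent multiple of

$$\big(1+\mathcal O(1/N)\big)\,e^{-\beta Nh^{(N)}(y)}\prod_k(1-y_k^2)^{-1/2}\,.$$

Apply Taylor's formula to $h^{(N)}$ at its critical point $y^{(N)}$. For a suitable choice of $\gamma_N$ we obtain

$$\mu_N(z)=\big(1+\mathcal O(1/N)\big)\,\Omega(0)\exp\Big(-\frac\beta2\big\langle z,D^2h^{(N)}(\tilde y)z\big\rangle\Big)\prod_{k}\bigg(\frac{1-(y_k^{(N)})^2}{1-y_k^2}\bigg)^{1/2}\tag{2.4}$$

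for $|z|\le r\sqrt N$, with $\tilde y$ on the segment from $y^{(N)}$ to $y$. This proves the first claim.

For $x$ in a cell, denote the center of that cell by $[x]$. Then $|[x]-x|=\mathcal O(N^{-1/2})$, and $\varepsilon_N$ is at most the integral, over the union of the cells, of

$$\sup_{|a|\le R}\big|\mu_N([x])\,G_a([x])-\Omega(x)\,G_a(x)\big|\,.$$

By (2.4), this function tends to zero pointwise and is $\mathcal O(e^{-\kappa|x|^2/2})$. The second claim follows by dominated convergence. ∎

The next lemma says that one step of the chain, acting on observables, nearly turns $G_a$ into $G_{a'}$. Here and below,

$$a'\equiv e^{-B/N}a\,,\qquad\delta_N\equiv N^{-1/2}+\|B^{(N)}-B\|+\|Q^{(N)}-Q\|\longrightarrow0\,.$$

**Lemma 2.2.** *For all $z\in\mathcal Z_N$,*

$$\sum_{z'}\overline W_N(z',z)\,G_a(z')-G_{a'}(z)=\mathcal O\Big(\frac{\delta_N|a|}{N}(1+|z|)^2\Big)\,G_a(z)\,.\tag{2.5}$$

**Proof.** Let $\xi$ be the random increment of the chain in one step from $z$. Define $F_k(y)\equiv\tanh\big(\beta(P^{(N)}y)_k/\ell^{(N)}_k\big)$. The first two derivatives of $F$ are bounded uniformly in $N$. Since $Dh^{(N)}(y^{(N)})=0$, we have

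$$F(y^{(N)})=y^{(N)}\,,\qquad DF(y^{(N)})=\beta Q^{(N)}P^{(N)}=\mathrm I-B^{(N)}\,.\tag{2.6}$$

Suppose that the chosen site $i$ lies in $\mathcal B_{N,k}$. By (1.3), the new spin $S_i'$ has mean

$$\tanh\Big(\beta\sum_{j\ne i}J_{Nij}S_j\Big)=F_k(y)+\mathcal O(1/N)\,.$$

Moreover, $\xi_k=(S_i'-S_i)/(\sqrt N\ell^{(N)}_k)$, and the other components of $\xi$ vanish. In particular, $\xi_k\xi_m=0$ for $k\ne m$. We average over $i$, using $(S_i'-S_i)^2=2-2S_iS_i'$, and then expand $F$ by means of (2.6):

$$\begin{aligned}
N\,\mathbb E[\xi_k]&=\sqrt N\big(F_k(y)-y_k\big)+\mathcal O(N^{-1/2})=-(Bz)_k+\mathcal O\big(\delta_N(1+|z|)^2\big)\,,\\
N\,\mathbb E[\xi_k^2]&=\frac{2}{\ell_k^{(N)}}\big(1-y_kF_k(y)\big)+\mathcal O(N^{-1})=2Q_{kk}+\mathcal O\big(\delta_N(1+|z|)\big)\,.
\end{aligned}\tag{2.7}$$

Now divide the two terms on the left of (2.5) by $G_a(z)$. Since $|\xi|=\mathcal O(N^{-1/2})$ and $QA=B$, the first becomes

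$$\begin{aligned}
\mathbb E\big[e^{\langle Aa,\xi\rangle}\big]&=1+\mathbb E\big[\langle Aa,\xi\rangle\big]+\tfrac12\mathbb E\big[\langle Aa,\xi\rangle^2\big]+\mathcal O\big(|a|^3N^{-3/2}\big)\\
&=1+\frac1N\big\langle Aa,B(a-z)\big\rangle+\mathcal O\Big(\frac{\delta_N|a|}{N}(1+|z|)^2\Big)\,.
\end{aligned}\tag{2.8}$$

Since $a'-a=-Ba/N+\mathcal O(|a|/N^2)$ and $|z|=\mathcal O(\sqrt N)$, the second becomes

$$\exp\big\langle A(a'-a),\,z-\tfrac12(a+a')\big\rangle=1+\frac1N\big\langle ABa,a-z\big\rangle+\mathcal O\Big(\frac{|a|}{N^2}(1+|z|)^2\Big)\,.\tag{2.9}$$

The main terms in (2.8) and (2.9) coincide, because $AB=AQA$ is symmetric. ∎

Detailed balance transfers this estimate from observables to distributions.

**Lemma 2.3.** *With $c\equiv\kappa r^2/3$,*

$$\big\|\overline W_N(\mu_NG_a)-\mu_NG_{a'}\big\|_N=\mathcal O\Big(\frac{\delta_N|a|}{N}+e^{-2cN}\Big)\,.\tag{2.10}$$

**Proof.** The value at $z$ of the function inside the norm is

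$$\begin{aligned}
&\mu_N(z)\Big[\sum_{z'}\overline W_N(z',z)G_a(z')-G_{a'}(z)\Big]\\
&\qquad+\sum_{z'}\Big[\overline W_N(z,z')\mu_N(z')-\overline W_N(z',z)\mu_N(z)\Big]G_a(z')\,.
\end{aligned}\tag{2.11}$$

By (2.3), the function $(1+|z|)^2\mu_N(z)G_a(z)$ is $\mathcal O(e^{-\kappa|z|^2/2})$, so its norm is bounded. Lemma 2.2 thus shows that the first line of (2.11) has norm $\mathcal O(\delta_N|a|/N)$.

By (2.2), the bracket in the second line vanishes unless $z$ and $z'$ are neighbors, exactly one of which lies in the ball of radius $r\sqrt N$ about the origin. There are $\mathcal O(N^d)$ such pairs, and for each of them $|z|^2$ and $|z'|^2$ equal $r^2N+\mathcal O(1)$. By (2.3), each pair contributes at most $\exp\big(-\kappa r^2N+\mathcal O(\sqrt N)\big)$ to the norm. The total is $\mathcal O(e^{-2cN})$. ∎

**Proof of Theorem 1.1.** The linear maps $(\overline W_N)^n\Pi_N-\Pi_NT_{n/N}$ have norm at most 2, for all $n$ and $N$. By Proposition 1.2(b), it therefore suffices to prove (1.9) for $f=\Omega_a$, with the constant $c$ of Lemma 2.3.

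Put $a_j\equiv e^{-jB/N}a$. By (2.1), all $a_j$ lie in the ball of radius $R=K|a|$, and $\sum_{j\ge0}|a_j|=\mathcal O(N)$. Since $\overline W_N$ is a contraction, Lemma 2.3 gives

$$\begin{aligned}
\big\|(\overline W_N)^n(\mu_NG_{a})-\mu_NG_{a_n}\big\|_N&\le\sum_{j=0}^{n-1}\big\|\overline W_N(\mu_NG_{a_j})-\mu_NG_{a_{j+1}}\big\|_N\\
&=\mathcal O\big(\delta_N+ne^{-2cN}\big)\,.
\end{aligned}\tag{2.12}$$

By Lemma 2.1, replacing $\mu_NG_a$ by $\Pi_N\Omega_a$ and $\mu_NG_{a_n}$ by $\Pi_N\Omega_{a_n}$ changes the left side by at most $2\varepsilon_N$. Finally, $\Omega_{a_n}=T_{n/N}\Omega_a$ by Proposition 1.2(a). The maximum in (1.9) is thus at most $2\varepsilon_N+\mathcal O(\delta_N+e^{-cN})$, which tends to zero. ∎

**Proof of Proposition 1.2.** By (1.8), $T_t\Omega_a$ is the Gaussian density with mean $e^{-tB}a$ and covariance $e^{-tB}A^{-1}e^{-tB^*}+C(t)$. Since $A^{-1}B^*=Q=BA^{-1}$, this covariance equals $e^{-2tB}A^{-1}+C(t)=A^{-1}$. This proves (a).

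For (b), suppose that $u\in L^\infty(\mathbb R^d)$ satisfies $\int u\,\Omega_a=0$ for all $a$. By (1.10), the entire function $\zeta\mapsto\int u(x)\Omega(x)e^{\zeta\cdot x}\,d^dx$ vanishes on $\mathbb R^d$, and hence on $\mathbb C^d$. In particular, the Fourier transform of $u\Omega$ is zero, so $u=0$ almost everywhere. The Hahn–Banach theorem now gives (b). ∎
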